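# HOW MUCH PAST IS ENOUGH: TIGHT BOUNDS FOR DRAFT TREES BUILT FROM INDEPENDENT RECORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

History-based speculative decoding fills a draft tree of $B$ nodes from a memory of $M$ records per context. We determine how many verification rounds this finite memory costs, relative to the best orchestrator that knows the true acceptance probabilities. We work in an idealized model in which each prefix has $M$ independent records from its true law, take the worst case over vocabularies and output lengths, and do not restrict drafting time. The minimax slowdown is $\Theta(1+\ln B/\ln(M+1))$. When $M=B^{\alpha}$ and $1/\alpha$ is not an integer, it converges to exactly $\lceil 1/\alpha\rceil$. For small $\delta$, a slowdown of $1+\delta$ requires $\Theta(B/\delta^2)$ records, with no logarithmic factor and no dependence on depth or length. We then ask whether it suffices that the correct token is stored. For $M\ge\ln B$ and $\ln\ln M=o(\ln\ln B)$, we construct instances on which every output token is stored with high probability, yet any orchestrator is slowed by $\Omega(\ln\ln B/\ln\ln M)$. A linear-time orchestrator matches this bound.

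## 1 INTRODUCTION

Speculative decoding verifies many guessed tokens in one pass of the target model (Leviathan et al., 2023). RECAP (Anonymous, 2027) obtains its guesses from a bank of $M$ earlier predictions per token and grows a $B$-node tree from them. Its theory bounds the loss of one round by $\varepsilon(2n+D(D-1)/2)$, where $\varepsilon$ is the error of the edge probabilities, $n$ the free budget and $D$ the depth. Its capacity $M$ is chosen with an *availability oracle*, which checks whether the correct token occurs anywhere in the bank.

However, neither tool says how much any better scorer or orchestrator could extract from the same memory. The error bound covers a single round and takes $\varepsilon$ as given. The oracle ignores that stored candidates must compete for the budget. A finite memory thus has two costs: a *coverage cost*, because some tokens are never seen, and an *allocation cost*, because the frequencies of the others are noisy.

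We determine both costs over a whole generation, assuming that records are independent samples of the true law. Our contributions are as follows:

❶ ***A Tight Law for Memory and Budget.*** The minimax slowdown has order $1+\ln B/\ln(M+1)$. We find its leading constant when $M=B^{o(1)}$, and show that it is an integer staircase when $M$ is polynomial in $B$.

❷ ***Linearly Many Records Are Necessary and Sufficient.*** For small $\delta$, coming within a factor $1+\delta$ of the optimal number of rounds takes $\Theta(B/\delta^2)$ records per prefix. The upper bound uses a planner that we do not claim is efficient.

❸ ***The Limit of the Availability Oracle.*** Apart from one round per missing token, the slowdown is at most doubly logarithmic in $B$. A multi-scale example shows that this term is unavoidable when $M\ge\ln B$ and $\ln\ln M=o(\ln\ln B)$.

## 2 RELATED WORK

**Limits of Draft Trees.** Pankratov & Alistarh (2025) show that, for independent and identically distributed rows known to the drafter, a tree accepts about $\ln B$ divided by the entropy. Pan (2026) proves the cross-entropy rate of a given drafter on dependent text. Wang et al. (2026) and Anonymous (2027) bound the one-round loss of best-first expansion by edge errors, without a statistical guarantee on those errors. Zhao & Cai (2026) show that optimizing each round separately need not minimize the number of rounds. By comparison, we bound the total number of rounds in terms of the available data, with lower bounds for every orchestrator. We know of no earlier result of this kind for draft trees.

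**Estimation and Search.** The coverage cost is the missing mass of Good (1953). Planning in an empirical model is standard (Azar et al., 2013; Chen et al., 2022), but general guarantees involve the number of states, which here is exponential in the output length. Our proofs borrow the advantage decomposition of Kakade & Langford (2002), the symmetrization of Hoeffding (1963), and the paired perturbations of Paninski (2008). Our efficient orchestrator thresholds the slenderness cost of Orseau et al. (2024), which is also the tree-size estimator of Knuth (1975). What we add is its analysis under sampled probabilities, together with a matching lower bound.

## 3 THE PRICE OF A FINITE MEMORY

**Problem Formulation.** Fix a finite vocabulary $\mathcal V$, an output length $N$ and a budget $B\ge2$. Nodes are strings of length at most $N$, and those of length $N$ are terminal. We write $u\preceq v$ if $u$ is a prefix of $v$.

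A law $p$ assigns a next-token distribution to each nonterminal node. As in RECAP, it describes uncertainty about the target's greedy choice. The target is a table $f$ with independent entries $f(v)\sim p(\cdot\mid v)$, and $X_t$ is the length-$t$ prefix obtained by following $f$. Let $p_c$ be the probability of the edge into $c$, and let $w_p(v\mid u)=\prod_{u\prec c\preceq v}p_c$.

A round that starts at $u$ drafts a tree $\mathcal T$ rooted at $u$ with at most $B$ nonterminal nodes, and observes $f$ on all of them. It ends at the first node of the true path outside $\mathcal T$, where the next round starts. Its expected progress is $\sum_{v\in\mathcal T}w_p(v\mid u)$, which is RECAP's objective. Let $R$ be the total number of rounds, so that $N\le BR$ and the pooled mean accepted length is $N/R$.

### 3.1 RECORD MODEL

The memory consists of $M\ge1$ independent copies $f_1,\dots,f_M$ of $f$. The *bank* of $v$ is $f_1(v),\dots,f_M(v)$. We write $q$ for the empirical law of the banks and define $w_q$ accordingly. An orchestrator may use all banks, private randomness, and every verified output, accepted or rejected. It does not know $p$.

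**Definition 3.1** *Let $R^\star(p)$ be the smallest expected number of rounds when $p$ is known. The minimax slowdown is*

$$\rho(B,M)=\sup_{\mathcal V,N}\ \inf_{\text{orchestrator}}\ \sup_p\ \frac{\mathbb E R}{R^\star(p)}.$$

*An output token is unavailable if it is absent from the bank of the preceding prefix. We denote the expected number of unavailable output tokens by $U(p)$.*

### 3.2 TWO ORCHESTRATORS

**Planning.** For $\lambda\in[0,1)$, let $\mathcal F_u$ be the family of draft trees at $u$ all of whose nodes satisfy $w_q(v\mid u)\ge\lambda$. Let $\partial\mathcal T$ be the set of nodes outside $\mathcal T$ whose parent is in $\mathcal T$. Set $\Psi=0$ at terminal nodes and

$$\Psi(u)=1+\min_{\mathcal T\in\mathcal F_u}\sum_{v\in\partial\mathcal T}w_q(v\mid u)\Psi(v). \tag{1}$$

The *$\lambda$-planner* drafts a minimizer $\widehat{\mathcal T}_u$.

**Splitting.** Give the root $B$ units. A nonterminal node holding at least one unit is drafted, keeps one unit, and divides the rest among its children in proportion to $q$. This *splitter* drafts at most $B$ nodes in $O(BM)$ operations. By induction on depth, it drafts a nonterminal $v\succeq u$ exactly when

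$$\sum_{u\preceq y\preceq v}\frac1{w_q(y\mid u)}\le B. \tag{2}$$

### 3.3 THEORETICAL ANALYSIS

We begin with an elementary bound, obtained by hiding $k$ equally likely successors in a large vocabulary. All proofs are in Appendix A.

**Lemma 3.1** *For every integer $k\ge2$, $\rho(B,M)\ge(1-1/k)^M\big(1+\lfloor\log_k(B/2)\rfloor\big)$.*

Our first theorem shows that, when $M$ grows polynomially in $B$, no instance is asymptotically harder, except possibly at the jumps of the floor function. For a finitely supported distribution $\pi$ with entropy $H(\pi)$ in nats, define

$$\mu_M(\pi)=\sum_a\pi_a(1-\pi_a)^M,\qquad c_M=\sup_{H(\pi)>0}\frac{\mu_M(\pi)}{H(\pi)}.$$

**Theorem 3.1** *In the record model, $\rho(B,M)=\Theta\big(1+\ln B/\ln(M+1)\big)$ uniformly in $B$ and $M$. Moreover:*

*(a) For fixed $M$ and $B\to\infty$, $\rho=(c_M+o(1))\ln B$. If $M\to\infty$ and $\ln M=o(\ln B)$, then $\rho=(1+o(1))\ln B/\ln M$.*

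*(b) If $B\to\infty$ and $\ln M/\ln B\to\alpha\in(0,\infty)$, where $1/\alpha$ is not an integer, then $\rho\to\lceil1/\alpha\rceil$.*

*(c) If $M>3B$, then*

$$1+\frac1{18}\sqrt{\frac{B-1}{M}}\ \le\ \rho(B,M)\ \le\ \frac1{1-\sqrt{3B/M}}.$$

**Remark 3.1** *By (b), $B^{0.51}$ and $B^{0.99}$ records both give a limiting slowdown of two, whereas $B^{1.01}$ records give one. Since $\rho$ is nonincreasing in $M$, part (c) shows that $\Theta(B/\delta^2)$ records are necessary and sufficient for slowdown $1+\delta$ when $\delta\le1/50$. For comparison, empirical frequencies generally have error of order $M^{-1/2}$. With this error, RECAP's one-round bound falls below one token only when $M$ reaches order $(n+D^2)^2$.*

An orchestrator that drafts only stored tokens needs at least $\max\{U,R^\star\}$ rounds in expectation. The second theorem determines how closely this benchmark can be approached.

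**Theorem 3.2** *(a) Let $m=3+\ln M$. There is an absolute constant $C$ such that, for every law, the splitter satisfies*

$$\mathbb ER\le U+\Lambda R^\star,\qquad \Lambda=\Big(1+\frac C{\ln m}\Big)\frac{\ln(1+\ln B)}{\ln(m/\ln m)}+C.$$

*Here the banks of different nodes may be arbitrarily dependent, provided that each consists of $M$ independent draws from its node's law and the memory is independent of $f$.*

*(b) Let $B\to\infty$ with $M\ge\ln B$ and $\ln\ln M=o(\ln\ln B)$. There is a family of laws, each with $R^\star=1+o(1)$ and $U=o(1)$, such that every orchestrator has, on some member,*

$$\mathbb ER\ge(1-o(1))\frac{\ln\ln B}{\ln\ln M+\ln\ln\ln B}.$$

**Remark 3.2** *In the range of (b), $\Lambda=(1+o(1))\ln\ln B/\ln\ln M$. The bounds therefore agree within a factor $2+o(1)$, and within $1+o(1)$ when $\ln\ln\ln B=o(\ln\ln M)$. All our lower bounds persist when records are Top-$K$ lists, because the lower ranks can hold tokens that never occur.*

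## 4 CONCLUSION

With independent, perfectly transferable records, missing tokens cost a worst-case factor of order $1+\ln B/\ln(M+1)$. Noisy frequencies add a doubly logarithmic term, and both costs vanish as $M/B\to\infty$. The upper bounds concern our two orchestrators rather than best-first expansion, and they do not cover biased records or banks that are overwritten during a request. We also leave open the value of $\rho$ at the jumps of the staircase, and whether an efficient orchestrator attains Theorem 3.1(b) and (c).

## A PROOFS FOR THE THEORETICAL ANALYSIS

By backward induction, $R^\star(p)$ is attained by a deterministic policy whose tree depends only on its root. We fix one and call its rounds *optimal rounds*. It does not use the memory.

### A.1 CHARGES FOR THE PLANNER

The planner is fitted to the records, and the records also determine where its rounds start. We handle this dependence by assigning charges whose total along the true path is unbiased. For nonterminal $v$, define

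$$A(v)=\Psi(v)-\sum_{c\text{ child of }v}q_c\Psi(c),\qquad g(u)=\sum_{v\in\widehat{\mathcal T}_u}w_p(v\mid u)A(v).$$

**Lemma A.1** *(i) $A\ge0$. (ii) For $\mathcal T\in\mathcal F_u$, $\sum_{v\in\mathcal T}w_q(v\mid u)A(v)\le1$, with equality for $\widehat{\mathcal T}_u$. (iii) Summing over the starts $u$ of the planner's rounds, $\mathbb E\sum_u g(u)=\mathbb E\Psi(\varnothing)$. (iv) $\mathbb ER^\star(q)\le R^\star(p)$.*

*Proof.* If $\mathcal T\in\mathcal F_u$ and $c\in\mathcal T$, the subtree of $\mathcal T$ at $c$ belongs to $\mathcal F_c$. Hence every child $c$ of $u$ satisfies

$$\Psi(c)\le1+\sum_{v\in\partial\widehat{\mathcal T}_u,\ v\succeq c}w_q(v\mid c)\Psi(v),$$

trivially so if $c\notin\widehat{\mathcal T}_u$. Averaging with weights $q_c$ proves (i).

The sum in (ii) telescopes to $\Psi(u)-\sum_{v\in\partial\mathcal T}w_q(v\mid u)\Psi(v)$, so (ii) follows from Eq. 1.

The value $\Psi(c)$ depends only on banks at and below $c$, and is therefore independent of $q_c$. Thus $\mathbb EA(v)=\mathbb E\Psi(v)-\sum_cp_c\mathbb E\Psi(c)$. As the true path is independent of the memory, telescoping gives $\mathbb E\sum_{t<N}A(X_t)=\mathbb E\Psi(\varnothing)$. Each nonterminal prefix lies in exactly one drafted tree. Given the memory, a round starting at $u$ collects expected charge $g(u)$. This proves (iii).

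Finally, let $r(x)$ be the number of optimal rounds for $p$ on the output $x$. Then $R^\star(q)\le\sum_xw_q(x\mid\varnothing)r(x)$. Independence of the banks gives $\mathbb Ew_q=w_p$, which proves (iv). □

### A.2 THE BOUND FOR MANY RECORDS

*Proof of the upper bound in Theorem 3.1(c).* Use $\lambda=0$, so that $\Psi(\varnothing)=R^\star(q)$. Fix $u$. For $c\succ u$, put $d_c=w_p(\mathrm{pa}(c)\mid u)(q_c-p_c)$, where $\mathrm{pa}(c)$ is the parent of $c$. Replacing one factor at a time gives

$$w_q(v\mid u)-w_p(v\mid u)=\sum_{u\prec c\preceq v}d_c\,w_q(v\mid c).$$

By Lemma A.1(ii),

$$1-g(u)=\sum_{c\in\widehat{\mathcal T}_u\setminus\{u\}}d_c\sum_{v\in\widehat{\mathcal T}_u,\ v\succeq c}w_q(v\mid c)A(v).$$

Each inner sum lies in $[0,1]$, by parts (i) and (ii). Therefore

$$1-g(u)\le F_u:=\max_{|S|\le B}\sum_{c\in S}d_c,$$

where $S$ ranges over sets of proper descendants of $u$.

Let $b_v=1-\sum_{c\text{ child of }v}p_c^2$ for nonterminal $v$. The squared path weights telescope:

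$$\sum_{v\succeq u}w_p(v\mid u)^2b_v\le1. \tag{3}$$

It follows that $\mathbb E\sum_cd_c^2\le1/M$, and hence $\mathbb EF_u\le\sqrt{B/M}$.

The Efron–Stein inequality (Steele, 1986) states that a function of independent inputs has variance at most $\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ has input $i$ resampled. Resampling one record at $v$ changes that record with probability $b_v$. It then raises one $d_c$ and lowers another by $w_p(v\mid u)/M$, so $F_u$ moves by at most this amount. By Eq. 3, $\operatorname{Var}F_u\le1/(2M)$.

The round starts form a subset of the $N$ nonterminal prefixes of the true path, and that path is independent of the memory. By Cauchy–Schwarz and $N\le B\,\mathbb ER$,

$$\mathbb E\sum_{u\text{ start}}(F_u-\mathbb EF_u)\le\sqrt{\mathbb ER}\sqrt{\frac N{2M}}\le\mathbb ER\sqrt{\frac B{2M}}.$$

Parts (iii) and (iv) of Lemma A.1 now give

$$\mathbb ER-R^\star(p)\le\mathbb E\sum_{u\text{ start}}(1-g(u))\le(1+2^{-1/2})\sqrt{B/M}\ \mathbb ER.$$

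Since $(1+2^{-1/2})^2<3$, the claim follows. □

### A.3 THE STAIRCASE BOUND

**Lemma A.2** *Let $\gamma\in(0,1)$ and $\lambda=\big(1+2\gamma^{-2}\ln(eB^2M/\gamma)\big)/M$. If $\lambda<1$, the $\lambda$-planner satisfies*

$$\mathbb ER\le(1-\gamma)^{-2}S_\lambda\,R^\star(p),\qquad S_\lambda=\sum_{i\ge0}\min\{1,B\lambda^i\}.$$

*Proof.* We first work under the law $q$ and simulate an arbitrary round, with tree $\mathcal T$ at $u$, by several restricted rounds. At the current node $y\in\mathcal T$, draft $\{v\in\mathcal T:v\succeq y,\ w_q(v\mid y)\ge\lambda\}$, which belongs to $\mathcal F_y$.

Whenever such a round ends inside $\mathcal T$, the path weight has been multiplied by less than $\lambda$. An $(i+1)$-st round is therefore needed only if the path visits a node of $\mathcal T$ with $w_q(\cdot\mid u)\le\lambda^i$. This has probability at most $B\lambda^i$. As Eq. 1 is optimal among policies using the families $\mathcal F_y$, we get $\Psi(\varnothing)\le S_\lambda R^\star(q)$. Hence $\mathbb E\Psi(\varnothing)\le S_\lambda R^\star(p)$.

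Next fix $v\succeq u$, and write $w=w_p(v\mid u)$. The number $Y$ of tables $f_i$ that follow the whole path from $u$ to $v$ is $\mathrm{Bin}(M,w)$. Given $q$, the banks are ordered uniformly and independently, so $\mathbb E[Y/M\mid q]=w_q(v\mid u)$. By Jensen's inequality, the binomial Chernoff bound applies to $w_q$:

$$\Pr[w_q(v\mid u)\ge a]\le(xe^{1-x})^{Ma},\qquad x=w/a\le1.$$

Take $a=\max\{\lambda,w/(1-\gamma)\}$. Bound one factor $xe^{1-x}$ by $ew/\lambda$, and the rest using $xe^{1-x}\le e^{-(1-x)^2/2}\le e^{-\gamma^2/2}$. The probability is then at most

$$\frac{ew}{\lambda}e^{-\gamma^2(M\lambda-1)/2}\le\frac{\gamma w}{B^2}.$$

Call $u$ *bad* if some $v$ fewer than $B$ levels below it has $w_q(v\mid u)\ge\lambda$ and $w_p(v\mid u)<(1-\gamma)w_q(v\mid u)$. The true weights on these levels sum to at most $B$, so $u$ is bad with probability at most $\gamma/B$. The true path thus has at most $\gamma N/B\le\gamma\,\mathbb ER$ bad prefixes in expectation.

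We always have $g(u)\ge0$, and $g(u)\ge1-\gamma$ unless $u$ is bad. Lemma A.1(iii) gives $\mathbb E\Psi(\varnothing)\ge(1-\gamma)^2\,\mathbb ER$. □

### A.4 THE SPLITTER

In this subsection, $C$ denotes absolute constants. Fix a node $u$ and put $h(v)=-\ln w_p(v\mid u)$. Let $Z_c=(\ln(p_c/q_c))_+$ if $q_c>0$, and $Z_c=0$ otherwise. The next lemma shows that estimation noise accumulates with surprisal rather than depth.

**Lemma A.3** *Along a path drawn from $p$ starting at $u$, the expected sum of $Z_c$ over the nodes $c$ with $h(\mathrm{pa}(c))<a$ is at most $C(1+a/m)$.*

*Proof.* Let $x=p_c>0$ and $k=Mq_c\sim\mathrm{Bin}(M,x)$. For $k\ge1$,

$$Z_c\le\frac{(x-q_c)_+}{q_c}\le\frac{2x(M-k)}{k+1}.$$

Shifting the index in the binomial sum gives

$$\mathbb E\frac{M-k}{k+1}\le\frac{1-x}x,\qquad \mathbb E\frac1{(k+1)(k+2)}\le\frac1{(Mx)^2}.$$

The first bound yields $\mathbb EZ_c\le2(1-x)$. The second, with $k^{-2}\le6/((k+1)(k+2))$ and Cauchy–Schwarz, yields $\mathbb EZ_c\le\sqrt{6(1-x)/(Mx)}$.

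Put $y=\min\{x,1-x\}$ and $\varphi(y)=y\min\{\ln(1/y),m\}$. Then

$$x\,\mathbb EZ_c\le\min\{2y,\sqrt{6y/M}\}\le C\varphi(y)/m.$$

For the last step, if $y\le e^{-m/2}$ then $\varphi(y)\ge ym/2$. Otherwise $\sqrt{6y/M}\le Cye^{-m/4}$ and $\varphi(y)\ge y\ln2$.

At most one child of a node has $x>1/2$. For that child, $\varphi(1-x)$ is at most the sum of $\varphi(p_{c'})$ over its siblings, since $\varphi(y)/y$ is nonincreasing. At every node, therefore,

$$\sum_cp_c\,\mathbb EZ_c\le\frac Cm\sum_cp_c\min\{\ln(1/p_c),m\}.$$

Sum this with weights $w_p(v\mid u)$ over the nodes with $h(v)<a$. The right side becomes $C/m$ times the expected sum of the increments of $h$, each truncated at $m$, until $h$ reaches $a$ or the output ends. That sum is at most $a+m$. □

*Proof of Theorem 3.2(a).* Run the splitter and the optimal policy on the same output, and count the splitter's rounds by their endpoints. In expectation, at most $U$ end with an unavailable token and at most $R^\star$ end where an optimal round ends. It remains to bound the other endpoints within one optimal round.

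Condition on that round starting at $u$, which does not affect the law of the memory. Let $y_0=u,\dots,y_\tau$ be the path nodes in its tree, and put $K=\sum_ie^{h(y_i)}$. Each node of positive weight contributes one to $\mathbb EK$, so $\mathbb EK\le B$.

Let $r=m/\ln m\ge e$ and $Q=\lceil\ln(1+\ln B)/\ln r\rceil$. For $0\le j<Q$, *level $j$* consists of the $y_i$ with $r^j\le1+h(y_i)<r^{j+1}$. Nodes beyond these levels have $e^h\ge B$, so there are at most $K/B$ of them. For each level, at most one splitter round starts before the level and ends in it.

Now consider a splitter round from $y_i$ to $y_k$ within level $j$ whose last token is available. All its tokens are then available, and Eq. 2 fails at $y_k$. Hence

$$B<\sum_{l=i}^k\frac1{w_q(y_l\mid y_i)}\le\exp\Big(\sum_{l=i+1}^kZ_{y_l}+1-r^j\Big)\sum_{l=i}^ke^{h(y_l)}.$$

Consequently, at least one of the following holds.

- $\sum_{l=i}^ke^{h(y_l)}>B/e$. Each node lies in at most two rounds' closed intervals, so this happens at most $2eK/B$ times over all levels.
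- $\sum_{l=i+1}^kZ_{y_l}>r^j$. By Lemma A.3, the expected number of such rounds in level $j$ is at most $Cr^{-j}(1+r^{j+1}/m)=C(r^{-j}+1/\ln m)$.

The expected count per optimal round is thus at most $Q(1+C/\ln m)+C$. Summing over optimal rounds proves the claim. Only the law of each individual bank and the independence of the memory from $f$ were used. □

**Lemma A.4** *$U\le(1+c_M\ln B)R^\star$, and $c_M\le1/\ln(M+1)$.*

*Proof.* Consider an optimal round with tree $\mathcal T$ at $u$. Let $\pi_v$ be $p(\cdot\mid v)$ with all tokens that leave $\mathcal T$ merged into one symbol. The last path node in $\mathcal T$ takes at most $B$ values, so the entropy chain rule gives $\sum_{v\in\mathcal T}w_p(v\mid u)H(\pi_v)\le\ln B$.

The expected number of unavailable tokens on edges inside $\mathcal T$ is at most $\sum_vw_p(v\mid u)\mu_M(\pi_v)\le c_M\ln B$. The exit edge adds at most one. The second claim follows from

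$$\ln(1/x)=\sum_{i\ge1}\frac{(1-x)^i}i\ge(1-x)^M\ln(M+1).\qquad\square$$

### A.5 LOWER BOUNDS FROM HIDDEN TOKENS

Every lower bound uses a prior under which the distributions $p(\cdot\mid v)$ are independent across nodes. Given the memory, the entries $f(v)$ are then independent, with laws $\bar p(\cdot\mid v)=\mathbb E[p(\cdot\mid v)\mid\text{bank of }v]$.

The tree containing $X_t$ is chosen before $f$ is observed at or below $X_t$, because every earlier tree was exited at or above that node. We therefore have the following fact, even for orchestrators that use rejected outputs.

**(F)** *Given the memory, $X_t$ and the tree containing $X_t$, the continuation from $X_t$ has law $\bar p$. Moreover, conditioning on $X_t=y$ does not change the law of the banks at and below $y$.*

*Proof of Lemma 3.1.* Fix a finitely supported $\pi$. At each node, place its atoms in $\mathcal V$ by an independent uniform injection. The law $\bar p$ gives equal mass to all tokens absent from the bank, and their total mass has mean $\mu_M(\pi)$. There are at least $|\mathcal V|-M$ such tokens, of which a tree contains fewer than $B$. By (F),

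$$\mathbb ER\ge N\Big(\mu_M(\pi)-\frac B{|\mathcal V|-M}\Big). \tag{4}$$

Take $\pi$ uniform on $k$ atoms and $d=\lfloor\log_k(B/2)\rfloor$. The complete $k$-ary tree of depth $d$ has at most $B$ nodes, so $R^\star\le N/(d+1)$ whenever $d+1$ divides $N$. Let $|\mathcal V|\to\infty$. □

### A.6 LOWER BOUNDS FROM HIDDEN BIASES

For $k\le M$, put $\gamma^2=k/(20M)$. A *fork* is a node with $2k$ known successors arranged in $k$ pairs. Each pair has an independent uniform sign $\sigma$, and its two probabilities are $(1\pm\sigma\gamma)/(2k)$.

If $\Delta$ is the difference between the two counts of a pair in the bank, the posterior mean of its sign is $\nu=\tanh(\Delta\operatorname{artanh}\gamma)$. Since $|\nu|\le\gamma|\Delta|$ and $\mathbb E\Delta^2\le M/k+(M\gamma/k)^2$, we have $\mathbb E\nu^2\le\frac1{20}+\frac1{400}<\frac1{16}$. The posterior probabilities of the pair are $(1\pm\gamma\nu)/(2k)$. Hence

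$$\mathbb E\,\mathrm{TV}(\bar p,\text{uniform})\le\frac\gamma8,\qquad \mathbb E\sum_a\bar p_a^2\le\frac{e^{\gamma^2/16}}{2k}. \tag{5}$$

*Proof of the lower bound in Theorem 3.1(c).* Let $N=2$ and $k=B-1$, and make the root a fork. Drafting the $k$ favored children gives $R^\star\le(3-\gamma)/2$. By Eq. 5, any $k$ children chosen from the memory contain $X_1$ with probability at most $1/2+\gamma/8$. Thus $\mathbb ER\ge3/2-\gamma/8$. The ratio is at least $1+\gamma/4$, and $4\sqrt{20}<18$. □

*Proof of Theorem 3.2(b).* The instance alternates forks with deterministic runs. Each run is short enough to be copied below all branches that are typical under $p$, but too long to be copied below all branches that remain plausible given the memory.

**Construction.** Let

$$L=\ln\ln B,\qquad k=\lfloor M/(8L)\rfloor,\qquad \kappa=\ln(2k),\qquad G=\lceil32\kappa/\gamma^2\rceil.$$

Since $M\ge e^L$, we have $\gamma^2=\Theta(1/L)$, $G=\Theta(L\ln M)$ and $L^2/k\to0$. Let $J$ be the largest integer with $\kappa G^J\le\frac12\ln B$. The assumptions give $J\le L$ and

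$$J\ge(1-o(1))\frac L{\ln(L\ln M)}\to\infty.$$

Set $n_0=0$. For $1\le j\le J$, set

$$n_j=G^j,\qquad W_j=e^{n_j(\kappa-\gamma^2/8)}\le\sqrt B,\qquad \ell_j=\Big\lfloor\frac B{2JW_j}\Big\rfloor.$$

The output has $J$ stages. Stage $j$ consists of $n_j-n_{j-1}$ positions at which every node is an independent fork, followed by $\ell_j$ positions with a fixed next token.

**Availability.** For large $B$, each fork token has probability at least $1/(4k)\ge2L/M$. It is therefore unavailable with probability at most $e^{-2L}=(\ln B)^{-2}$. There are $n_J\le\ln B$ forks on a path, so $U=o(1)$.

**The informed orchestrator.** Draft a nonterminal node of positive weight if, for every $j$ such that it has passed $n_j$ forks, the product of the first $n_j$ fork probabilities is at least $1/W_j$. This set is prefix-closed. It has at most $\sum_j\ell_jW_j\le B/2$ deterministic nodes and at most $n_J(2k)^{n_J}\le\sqrt B\ln B\le B/2$ forks.

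Along the true path, the variables $\xi=2kp_c$ at the forks are independent and satisfy

$$\mathbb E\xi^{-1/2}=\frac{\sqrt{1+\gamma}+\sqrt{1-\gamma}}2\le e^{-\gamma^2/8}.$$

By Markov's inequality, the $j$-th condition fails with probability at most $e^{-n_j\gamma^2/16}\le(2k)^{-2}$. After a failure, $2J$ further rounds suffice, one for each run of forks or of fixed tokens. Thus $R^\star\le1+2J^2/(2k)^2=1+o(1)$.

**An arbitrary orchestrator.** Let $y$ be the prefix at which stage $j$ begins, and let $\mathcal T$ be the tree containing $y$. Suppose that no round starts at a prefix whose next token belongs to stage $j$. Then $\mathcal T$ contains all $\ell_j$ deterministic nodes that follow the realized forks of this stage.

A tree can contain these nodes for at most $B/\ell_j\le4JW_j$ fork strings below $y$. Let $\bar w$ be the law of the stage's fork string under $\bar p$. By (F), Eq. 5 and independence across nodes,

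$$\mathbb E\sum_x\bar w(x)^2\le e^{(n_j-n_{j-1})(\gamma^2/16-\kappa)}.$$

By Cauchy–Schwarz and Jensen, the probability that no round starts in stage $j$ is at most

$$\Big(4JW_j\,\mathbb E\sum_x\bar w(x)^2\Big)^{1/2}\le\Big(4Je^{n_{j-1}\kappa-n_j\gamma^2/16}\Big)^{1/2}\le\sqrt{2J/k}=o(1).$$

The last inequality uses $n_{j-1}\kappa\le n_j\gamma^2/32$ and $n_j\gamma^2/32\ge\kappa$. Summing over stages gives $\mathbb ER\ge(1-o(1))J$ under the prior, and hence for some law in its support. □

### A.7 COMPLETING THEOREM 3.1

*Uniform order.* Theorem 3.2(a) and Lemma A.4 give

$$\rho\le1+c_M\ln B+\Lambda,\qquad c_M\le1/\ln(M+1). \tag{6}$$

We have $\ln(m/\ln m)\ge(1-1/e)\ln m$ and $\ln(1+\ln B)\le\ln m+(1+\ln B)/m$. Hence $\Lambda=O\big(1+\ln B/(m\ln m)\big)$, and the upper bound follows. For the lower bound, use $\rho\ge1$ and Lemma 3.1 with $k=2M$.

*Part (a).* If $M\to\infty$ and $\ln M=o(\ln B)$, then $\Lambda=o(\ln B/\ln M)$. Eq. 6 and Lemma 3.1 with $k=\lceil M\ln(M+2)\rceil$ therefore agree to first order.

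For fixed $M$, we have $\Lambda=O(\ln\ln B)$, so Eq. 6 gives the upper bound. For the lower bound, fix $\pi$ with $H=H(\pi)>0$ and fix $\eta\in(0,1)$. Use the hidden-token prior with $N=\lfloor(1-\eta)\ln B/H\rfloor$.

An informed orchestrator drafts the proper prefixes of all outputs of probability at least $e^{-(1+\eta)NH}$. There are at most $NB^{1-\eta^2}\le B$ of these prefixes for large $B$. By the law of large numbers, one round suffices with probability $1-o(1)$. Otherwise, complete trees on the support finish in a number of rounds bounded in terms of $\pi$. Thus $R^\star=1+o(1)$, and Eq. 4 gives

$$\rho\ge(1-\eta-o(1))\frac{\mu_M(\pi)}{H}\ln B.$$

Let $\eta\to0$ and take the supremum over $\pi$.

*Part (b).* Apply Lemma A.2 with $\gamma=1/\ln B$, so that $\lambda=B^{-\alpha+o(1)}$. The terms of $S_\lambda$ with $i\alpha<1$ are eventually equal to one. As $1/\alpha$ is not an integer, the remaining geometric tail tends to zero. Hence $\limsup\rho\le\lceil1/\alpha\rceil$. Lemma 3.1 with $k=\lceil M\ln(M+2)\rceil$ gives $\liminf\rho\ge1+\lfloor1/\alpha\rfloor=\lceil1/\alpha\rceil$.

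Part (c) was proved in Appendices A.2 and A.6. □
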